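# Order √n brokers are necessary and sufficient to conjoin two n-cliques at a bounded benefit-to-cost ratio

Claude

*Autonomous unpublished manuscript*

**Abstract. Cliques that inhibit cooperation can promote it once they are connected through additional broker nodes. We determine how many brokers this takes, for the donation game on unweighted graphs with death-birth updating and weak selection. For two large cliques of size $n$ and at most $M\ge2$ brokers, the smallest attainable critical benefit-to-cost ratio has order $1+n/M^2$. Any fixed ratio above $3/2$ is reached with order $\sqrt n$ brokers, and no smaller order suffices. This answers a question of Fotouhi, Momeni, Allen and Nowak. We also find the order of the required number of brokers for cliques of unequal size. The construction extends beyond cliques: any two connected graphs with comparable numbers of links can be conjoined into a promoter of cooperation by a bounded number of brokers.**

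## 1 Introduction

Whether selection favors cooperation depends on who interacts with whom [1, 2]. Dense groups are unfavorable, and on a single clique cooperation is not favored at any benefit. Fotouhi, Momeni, Allen and Nowak [3] showed that sparse connections between such groups can reverse this outcome. Here we ask how much the best connection scheme can achieve.

We use their model. Individuals occupy the nodes of a finite, connected, simple graph. A cooperator pays a cost 1 to give its partner a benefit $b$, a defector does neither, and payoffs are averaged over neighbors. At each step a uniformly chosen individual copies a neighbor, selected in proportion to fitness. Fitness is one plus a small multiple of payoff, and we work to first order in that multiple. The graph *promotes cooperation* if, for some $b>0$, a randomly placed cooperator is more likely to take over than a randomly placed defector. In that case this happens exactly when $b$ exceeds a critical ratio $b^*\ge1$.

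For two cliques of size $n$, Ref. [3] finds $b^*\sim n^2$ with a single link and $b^*\sim4n$ with a chain of two brokers. For a chain of $M\ll n$ brokers it reports the numerically extracted leading term $4n/(M-1)$. Its stars, rings and hierarchies of cliques also give ratios linear in $n$. The authors ask for a scheme whose ratio does not grow with the clique size.

The closest later result we know is due to Allen, Lippner and Nowak [4]. They obtain the limiting ratio 4 by coupling a clique to a cycle, using weighted links and a cycle as large as the clique. Other work treats stochastic block models [5], changes of a single link [6], multilayer and dynamic networks [7, 8], and strong selection [9]. We know of no earlier scheme that achieves a bounded ratio with $o(n)$ brokers, and no lower bound on the number of brokers that covers all schemes.

We first give matching bounds for cliques. We then describe the structure that attains them and apply it to arbitrary societies. All proofs are in the Supplementary Information (SI). The letters $c$ and $C$ denote positive constants that may change from line to line, and subscripts show what they depend on.

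## 2 Cliques

A *conjoining* of disjoint graphs is any connected simple graph obtained from their union by adding nodes, called *brokers*, and links. The number and position of the new links are unrestricted.

**Theorem 1.** *Consider two cliques of sizes $n\ge m\ge2$ and conjoinings with at most $M$ brokers, where $M\ge1$. Put*
$$Z=M^2(M^2+m^2).$$
*There is an absolute constant $c>0$, and for each $\varepsilon>0$ a constant $C_\varepsilon$, such that the following hold.*

*(a) If $Z\le cn^2$, no conjoining promotes cooperation.*

*(b) Every conjoining that promotes cooperation has $b^*\ge c\,(1+n^3/Z)$.*

*(c) If $M\ge C_\varepsilon$ and $Z\ge C_\varepsilon n^2$, some conjoining promotes cooperation with*
$$b^*\le\frac32+\varepsilon+C_\varepsilon\frac{n^3}{Z}.$$

Fix any benefit $b>3/2$. By Theorem 1, the least number of brokers that makes selection favor cooperation at this benefit has order
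$$\min\{n^{3/2}/m,\;n^{3/4}\}.$$
This is $\sqrt n$ for cliques of comparable size. If the second clique has bounded size, there are two thresholds: order $\sqrt n$ brokers make cooperation possible, and order $n^{3/4}$ make $b^*$ bounded.

For equal cliques we obtain the optimal order of $b^*$ for every budget $M\ge2$, and for any fixed number of cliques.

**Corollary 2.** *Fix $r\ge2$. For all sufficiently large $n$ and all $M\ge2$, the smallest $b^*$ among cooperation-promoting conjoinings of $r$ cliques of size $n$ with at most $M$ brokers lies between $c_r(1+n/M^2)$ and $C_r(1+n/M^2)$.*

## 3 The lollipop connector

The structure behind these results has a central node with three kinds of attachments.

- Two **chains** lead to the societies, each ending at one gate node.
- A **core** consists of stars whose hubs are linked as an expander graph.
- Many **lollipops** hang from the center. Each is a chain ending in a clique, which we call a *trap*. Small lollipops are numerous and large ones are few.

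The mechanism is informally as follows. The quantity $1/b^*$ is roughly an average of two-step return probabilities, in which each node is weighted by its degree times the remeeting time of two random walkers (see Methods). Two $n$-cliques have total weight of order $n^3$ and very small return probabilities, so the brokers must outweigh them.

On a chain of $M$ brokers, adjacent walkers reach opposite cliques with probability about $1/M$. They then need time $n^2M$ to meet, so each broker has weight of order $n^2$. Traps remove the loss of $1/M$. Walkers that leave the core are caught in different small traps, then in different larger ones, and rarely meet before one of them reaches a gate. The core therefore has weight at least of order $n^2M^2$, which exceeds $n^3$ when $M\gg\sqrt n$.

Several ingredients have precedents. The value $3/2$ is that of the interconnected stars in Refs. [2, 3]. Lollipops are the classical graphs with long hitting times [10]. Krishnapur and Peres [11] discovered that side branches can keep two recurrent walkers apart, and Barlow, Peres and Sousi [12] studied this effect using Green functions.

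## 4 Arbitrary societies

The connector uses no information about the interior of the societies.

**Theorem 3.** *For every $\varepsilon>0$ there is $C_\varepsilon$ with the following property. Let $G_1,G_2$ be connected graphs with at least two nodes each. Let $W_1\ge W_2$ be their degree sums and $\delta_1,\delta_2$ their minimum degrees. Suppose that*
$$M\ge C_\varepsilon,\qquad M^2(M^2+W_2)\ge C_\varepsilon W_1 .$$
*There is a connector with at most $M$ nodes, depending only on $M$ and $\varepsilon$, such that attaching it by one link to any node of $G_1$ and by one link to any node of $G_2$ gives a promoter of cooperation with*
$$b^*\le\frac32+\varepsilon+\frac{C_\varepsilon}{M^2(M^2+W_2)}\left(\frac{W_1^2}{\delta_1}+\frac{W_2^2}{\delta_2}\right).$$

If $W_1/W_2$ is bounded, the hypotheses hold for a bounded $M$. A bounded number of brokers then suffices to promote cooperation, whatever the structure of the societies.

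Suppose also that in each society the average degree is within a constant factor of the minimum degree. The last term is then $O(N/M^2)$, where $N$ is the combined size of the societies. This degree condition holds for regular graphs, trees, complete bipartite graphs, and the rich clubs of Ref. [3].

## 5 Discussion

A vanishing fraction of a population can decide whether selection favors cooperation in the whole. For two $n$-cliques it is enough to add $O(\sqrt n)$ nodes and $O(n)$ links. No link is removed, and only one member of each clique gains a neighbor.

The results concern orders of growth. Our constants are very large, and we do not claim that the connector outperforms a chain at the sizes of empirical networks. We have not determined the best constants, or the exact point at which cooperation becomes possible in Theorem 1. Theorem 3 is shown to have the optimal order only for cliques. All statements take the weak-selection limit on a fixed graph.

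## 6 Methods

Let $k_x$ be the degree of $x$, let $\operatorname{vol}(A)=\sum_{x\in A}k_x$, and let $W$ be the sum of all degrees. The meeting times are defined by $\tau_{xx}=0$ and
$$\tau_{xy}=1+\frac1{2k_x}\sum_{z\sim x}\tau_{zy}+\frac1{2k_y}\sum_{z\sim y}\tau_{xz}\qquad(x\ne y).\tag{1}$$
Put
$$\tau_x=1+\frac1{k_x}\sum_{y\sim x}\tau_{xy},\qquad p_x=\frac1{k_x}\sum_{y\sim x}\frac1{k_y},\qquad \mathsf N=\sum_xk_x\tau_x,\qquad \mathsf D=\sum_xk_x\tau_xp_x .$$
We use the theorem of Allen et al. [2], in the form given in Ref. [3]: the graph promotes cooperation if and only if $\mathsf D>2W$, and then
$$b^*=\frac{\mathsf N-2W}{\mathsf D-2W}.\tag{2}$$
Since $p_x\le1$, every promoter satisfies
$$b^*\ge\mathsf N/\mathsf D\ge1.\tag{3}$$

Throughout, $X$ and $Y$ are independent simple random walks in continuous time, each jumping at rate 1. If $\theta$ is their first meeting time, then $\tau_{xy}=2\,\mathbb E_{x,y}\theta$. For a finite stopping time $\sigma$ of the pair, the Markov property gives
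$$\tau_{xy}=2\,\mathbb E_{x,y}[\theta\wedge\sigma]+\mathbb E_{x,y}[\tau_{X_\sigma Y_\sigma};\,\sigma<\theta].\tag{4}$$

We also use standard facts about electrical networks [13]. Write
$$\Delta\phi(x)=\frac1{k_x}\sum_{z\sim x}(\phi(z)-\phi(x)),\qquad \mathcal E(\phi)=\sum_{\text{links }xy}(\phi(x)-\phi(y))^2 .$$
The effective resistance $\mathcal R(x,A)$ is the maximum of $\phi(x)^2/\mathcal E(\phi)$ over nonzero $\phi\ge0$ vanishing on $A$. Let $T_A$ be the hitting time of $A$. The Green function killed on $A$ is symmetric and bounded by its diagonal values, so
$$\mathbb E_xT_A\le\sum_zk_z\min\{\mathcal R(x,A),\mathcal R(z,A)\},\tag{5}$$
where $z$ runs over the nodes that can be visited before $T_A$.

Finally, cubic expanders exist, by Ref. [14] and Cheeger's inequality [15]. Precisely, there is an absolute $\gamma>0$ such that, for every large even $K$, some simple 3-regular graph on $K$ nodes satisfies
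$$\sum_{\text{links }hh'}(\phi(h)-\phi(h'))^2\ge\frac\gamma K\sum_{h,h'}(\phi(h)-\phi(h'))^2\qquad\text{for all }\phi.\tag{6}$$

# Supplementary Information

## S1 General properties of meeting times

**Lemma S1.** *The function $\tau_{xy}$ is a nonnegative combination of the functions $|1_F(x)-1_F(y)|$, where $F$ ranges over sets of nodes. In particular, it satisfies the triangle inequality.*

*Proof.* Start coalescing random walks from all nodes. At time $t$, partition the nodes according to which walks have coalesced. The indicator that $x$ and $y$ lie in different blocks is $\frac12\sum_F|1_F(x)-1_F(y)|$, summed over the blocks. Taking expectations and integrating over $t$ gives $\tau_{xy}/2$. ∎

Equation (1) and the definition of $\tau_x$ together say that
$$\tau_x1_{x=y}=1+\tfrac12(\Delta_x+\Delta_y)\tau_{xy}.$$
Multiply by $k_x\phi(x)k_y\psi(y)$ and sum by parts. With $\langle\phi\rangle=\sum_xk_x\phi(x)$, we get
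$$\sum_xk_x^2\phi(x)\psi(x)\tau_x=\langle\phi\rangle\langle\psi\rangle+\frac12\sum_{x,y}k_xk_y\big[\Delta\phi(x)\psi(y)+\Delta\psi(x)\phi(y)\big]\tau_{xy}.\tag{7}$$
The case $\phi=\psi=1$ is a known identity [2]:
$$\sum_xk_x^2\tau_x=W^2.\tag{8}$$

A subgraph $F$ *hangs from $o$ by a chain of length $\ell$* if there is a path $o=v_0,\dots,v_\ell=g\in F$ whose inner nodes have degree 2 and whose last link is the only link leaving $F$. We call $g$ its gate and write $U_F=2|E(F)|+\ell$.

**Lemma S2.** *In this situation,*
$$\sum_{x\in F}k_x^2\tau_x\le U_F^2+U_F\,\tau_{og}/\ell.\tag{9}$$
*If disjoint subgraphs $F_1,F_2$ hang from $o$ by separate chains of length $\ell$, with gates $g_1,g_2$, then*
$$\max\{\tau_{og_1},\tau_{og_2}\}\ge\ell\min\{U_{F_1},U_{F_2}\}.\tag{10}$$

*Proof.* Let $\phi_F$ equal $j/\ell$ at $v_j$, equal 1 on $F$, and vanish elsewhere. Then $\langle\phi_F\rangle=U_F$ and $k_x\Delta\phi_F(x)=(1_{x=o}-1_{x=g})/\ell$. Lemma S1 gives $|\tau_{oy}-\tau_{gy}|\le\tau_{og}$. Taking $\phi=\psi=\phi_F$ in (7) proves (9).

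With $\phi=\phi_{F_1}$ and $\psi=\phi_{F_2}$, the left side of (7) vanishes. Hence $2\ell\,U_{F_1}U_{F_2}\le U_{F_2}\tau_{og_1}+U_{F_1}\tau_{og_2}$, which implies (10). ∎

## S2 Two societies conjoined via the connector

### S2.A Construction

There are three parameters: an integer $s\ge2$, a power of two $a$, and $L=32^I$. We take $a$ sufficiently large in terms of $s$, and then $L$ sufficiently large in terms of both. None of these requirements depends on $G_1$ or $G_2$. Put
$$R=L/a^2,\qquad K=a^5L,\qquad \ell_i=L/8^i,\qquad d_i=a^44^i\qquad(0\le i\le I).$$
Start from a center $o$.

1. Let each $G_j$ hang from $o$ by a chain of length $R$, with the chosen node $g_j$ as its gate.
2. For each $i$, let $d_i$ cliques of size $\ell_i$ hang from $o$ by separate chains of length $\ell_i$. These are the traps of level $i$.
3. Take a 3-regular graph on $K$ *hubs* satisfying (6), and attach $s$ leaves to each hub. This is the core. Link $a^4$ of the hubs to $o$.

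Let $B$ be the set of brokers. We have $\ell_I=4^I=L^{2/5}$, $\sum_id_i\ell_i\le2a^4L$ and $k_o\le3a^4L^{2/5}$. Call a broker *light* if it is not in a trap. Then
$$|B|\le(s+2)a^5L,\qquad \sum_{x\text{ light}}k_x^2\le C_sK.\tag{11}$$

Let $\zeta$ be the time at which a walker hits $\{g_1,g_2\}$, and let $\sigma=\zeta^X\wedge\zeta^Y$. Let $\nu$ be the uniform distribution on the hubs. Norms and convolutions below refer to the time variable on $[0,\infty)$.

### S2.B Returns to the center

Define
$$q(t)=\frac{\mathbb P_o(X_t=o,\ t<\zeta)}{k_o},\qquad J_i=\int_0^{\ell_i^3}q(t)\,dt,\qquad \beta^2=\int_{\ell_I^3}^\infty q(t)^2\,dt .$$

**Lemma S3.** *We have $J_i\le11\,\ell_i/d_i$ and $\beta^2\le C/(a^6L)$.*

*Proof.* Fix $i$, write $\ell=\ell_i$, and put
$$v(x)=\frac1{k_x}\int_0^\infty e^{-t/\ell^3}\,\mathbb P_o(X_t=x,\ t<\zeta)\,dt .$$
This function vanishes outside $B$ and solves $k_x(\ell^{-3}-\Delta)v(x)=1_{x=o}$ on $B$. Therefore
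$$v(o)=\mathcal E(v)+\ell^{-3}\sum_xk_xv(x)^2 .$$

In a trap $F$ of level $i$, choose the node where $v$ is smallest. It lies within distance $\ell+1$ of $o$. If $\mathcal E_F$ denotes the energy on the links of this lollipop, Cauchy–Schwarz gives
$$v(o)^2\le2(\ell+1)\mathcal E_F(v)+\frac{2}{\ell(\ell-1)}\sum_{x\in F}k_xv(x)^2\le4\ell\Big(\mathcal E_F(v)+\ell^{-3}\sum_{x\in F}k_xv(x)^2\Big).$$
Summing over the $d_i$ traps yields $d_iv(o)^2\le4\ell\,v(o)$. Hence $J_i\le e\,v(o)\le11\ell_i/d_i$.

By the spectral theorem $q$ is nonincreasing, so $q(\ell_i^3)\le11/(d_i\ell_i^2)$. Also $\int_0^\infty q=\mathcal R(o,\{g_1,g_2\})=R/2$. Splitting the integral at the times $\ell_i^3$ gives
$$\beta^2\le q(L^3)\frac R2+\sum_{i=1}^Iq(\ell_i^3)J_{i-1}\le\frac C{a^6L}+\sum_{i=1}^I\frac C{d_i^2\ell_i}.$$
Since $d_i^2\ell_i=a^82^iL$, the second bound follows. ∎

### S2.C Separation of the walkers

**Lemma S4.** *If $X$ and $Y$ start independently from $\nu$, then $\mathbb P(\theta\le\sigma)\le C_s/a$.*

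*Proof.* At time $\sigma$ exactly one walker is at a gate, so $\theta\ne\sigma$ almost surely. A meeting before $\sigma$ occurs at a light node or in a trap. Put
$$u_t(x)=\frac{\mathbb P_\nu(X_t=x,\ t<\zeta)}{k_x},\qquad \tilde u_t(x)=\frac{\mathbb P_\nu(X_t=x,\ t<T_o)}{k_x},\qquad w(t)=u_t(o).$$
By reversibility, $u_t(x)=\mathbb E_x[u_0(X_t);\,t<\zeta]$. Thus $\tilde u_t\le u_t\le1/K$. Splitting this expectation at $T_o$ and using Minkowski's inequality gives
$$\|u(x)\|_2\le\|\tilde u(x)\|_2+\|w\|_2.\tag{12}$$

Let $f$ be the density of $T_o$ under $\mathbb P_\nu$. It is the sum of $\tilde u_t(h)$ over the $a^4$ hubs adjacent to $o$, so $\|f\|_2^2\le\|f\|_\infty\le a^4/K$. We have $w=q*f$. Splitting $q$ at $\ell_I^3$ gives $\|w\|_2\le J_I\|f\|_2+\beta$. Since $J_I\le11/a^4$,
$$K\|w\|_2^2\le C(a^{-4}+K\beta^2)\le C/a.\tag{13}$$

*Time in the core.* Let $\phi$ vanish outside the core. Average the inequality
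$$\phi(h)^2\le2(\phi(h)-\phi(h'))^2+2\phi(h')^2$$
over the hubs $h'$ adjacent to $o$, and sum over all hubs $h$. By (6),
$$\sum_h\phi(h)^2\le2(\gamma^{-1}+1)Ka^{-4}\,\mathcal E(\phi).$$
Comparing each leaf with its hub extends this to $\sum_xk_x^2\phi(x)^2\le C_sKa^{-4}\mathcal E(\phi)$.

We apply this to $\tilde u_t$. The sum $\sum_xk_x\tilde u_t(x)^2$ is at most $1/K$ at time zero, and its derivative is $-2\mathcal E(\tilde u_t)$. Integrating over time gives
$$\sum_xk_x^2\|\tilde u(x)\|_2^2\le C_sa^{-4}.\tag{14}$$

*Meetings at light nodes.* The expected time that both walkers spend together at $x$ before $\sigma$ is $k_x^2\|u(x)\|_2^2$. Once both are at $x$, the mean time to the next jump is $1/2$. By (11)–(14), the probability of a meeting at a light node before $\sigma$ is at most
$$2\sum_{x\text{ light}}k_x^2\|u(x)\|_2^2\le C_s/a .$$

*Meetings in traps.* Fix a lollipop of level $i$ and write $\ell=\ell_i$. Call an excursion from $o$ into it *deep* if it reaches the trap. Before $\zeta$, excursions into this lollipop start with intensity $w(t)\,dt$, and each is deep with probability $1/\ell$.

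By (5), the mean duration of an excursion is at most the volume of the lollipop, which is $\ell^2+\ell-1\le2\ell^2$. Let $\Phi(t)$ be the probability that a deep excursion lasts longer than $t$. Then $\Phi\le1$ and $\|\Phi\|_2^2\le\|\Phi\|_1\le2\ell^3$.

A meeting in the trap requires deep excursions of $X$ and $Y$ that overlap in time. By independence, the expected number of overlapping pairs is at most
$$\frac2{\ell^2}\iint_{t<t'}w(t)w(t')\Phi(t'-t)\,dt\,dt'.$$
Write $w=w_1+w_2$ with $w_1=(q1_{[0,\ell^3]})*f$. Then $\|w_1\|_1\le J_i$ and $\|w_2\|_2\le\beta$. Young's inequality bounds the double integral by
$$J_i^2+2J_i\beta\|\Phi\|_2+\beta^2\|\Phi\|_1\le2J_i^2+4\beta^2\ell^3 .$$
Summing over all traps and using Lemma S3, the probability of a meeting in a trap before $\sigma$ is at most
$$C\sum_i\Big(\frac1{d_i}+\beta^2d_i\ell_i\Big)\le\frac C{a^2}.\qquad∎$$

### S2.D Meeting times within the connector

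Let $\bar\tau=K^{-2}\sum_{h,h'}\tau_{hh'}$ be the mean meeting time of two random hubs, and let $\bar B=B\cup\{g_1,g_2\}$.

**Lemma S5.** *We have $\tau_{xy}\le14\bar\tau$ for all $x,y\in\bar B$. Moreover, $\bar\tau\ge aL^3$ and $\bar\tau\ge RW_2/14$.*

*Proof.* Let $O$ consist of the nodes of the level-0 traps, excluding the node at which each trap is attached. Put $S=O\cup\{g_1,g_2\}$. We have $\operatorname{vol}(O)=a^4(L-1)^2$ and
$$\operatorname{vol}(B\setminus O)\le\sum_{i\ge1}d_i\ell_i^2+C_{s,a}L\le\frac{a^4L^2}{15}+C_{s,a}L\le\frac{\operatorname{vol}(O)}{10}.$$

*Estimates for one walker.* Start a walker uniformly on $O$. By reversibility,
$$\frac{\mathbb P(X_t=x,\ t<\zeta)}{k_x}=\frac{\mathbb P_x(X_t\in O,\ t<\zeta)}{\operatorname{vol}(O)}.$$
The numerator on the right is at most 1. At the two brokers adjacent to $g_1$ and $g_2$, it is at most $1/R$ by gambler's ruin. The density of $\zeta$ is the sum of the displayed quantity over these two brokers. All nodes of $O$ are equivalent under automorphisms fixing $G_1$ and $G_2$. Hence, for every $z\in O$ and $t\ge0$,
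$$\mathbb P_z(X_t\in B\setminus O,\ t<\zeta)\le\frac1{10},\qquad \mathbb P_z(\zeta\le t)\le\frac{2t}{R\operatorname{vol}(O)}\le\frac{3t}{a^2L^3}.\tag{15}$$

Next, $\mathcal R(o,O)\le(L+1)/a^4$, so (5) gives $\mathbb E_oT_S\le L^3/10$. Also by (5), the mean time to reach $\{o,g_1,g_2\}$ is at most $2L^2(L+1)$ from a lollipop and at most $C_{s,a}L^2$ from any other broker. This gives the first bound below. The second compares the conductances from $o$ to the gates and to $O$:
$$\mathbb E_yT_S\le3L^3\quad(y\in\bar B),\qquad \mathbb P_o(\zeta<T_O)\le\frac2R\,\mathcal R(o,O)\le\frac3{a^2}.\tag{16}$$

Let $t_*=aL^3$. Markov's inequality and the strong Markov property at $T_S$ now give
$$\mathbb P_\nu(\zeta\le t_*)\le\frac6a,\qquad \mathbb P_\nu(X_t\in B\setminus O,\ t<\zeta)\le\frac3a+\frac1{10}\quad(t\ge t_*).\tag{17}$$

*Pairs in $S$.* Start both walkers independently from $\nu$. Consider the event that $t_*<\sigma<\theta$ and that the walker not at a gate at time $\sigma$ is in $O$. Apply Lemma S4, and apply (17) conditionally on the time at which the other walker hits a gate. The event has probability at least $1-\frac2{10}-C_s/a\ge\frac23$.

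Exchanging the two chains to the societies preserves the law of the walkers up to $\sigma$. The two gates are therefore equally likely on this event. By (4), for any $z\in O$,
$$\bar\tau\ge\tfrac43t_*+\tfrac13(\tau_{zg_1}+\tau_{zg_2}).$$
Thus $\bar\tau\ge aL^3$. By the triangle inequality, $\tau_{xy}\le3\bar\tau$ for all $x,y\in S$.

*All pairs.* Let $\Lambda=\max\{\tau_{zy}:z\in O,\ y\in\bar B\}$. Start $X$ and $Y$ at a maximizing pair $(z,y)$, and stop at $\sigma'=\zeta^X\wedge T_S^Y$. By (16), $\mathbb E\sigma'\le3L^3$.

At time $\sigma'$ both walkers are in $\bar B$ and at least one is in $S$, so $\tau_{X_{\sigma'}Y_{\sigma'}}\le3\bar\tau+\Lambda$. Condition on $T_S^Y$ and use (15). Both walkers are in $S$ at time $\sigma'$, except with probability at most $9/a^2+1/10\le1/2$. Equation (4) gives
$$\Lambda\le6L^3+3\bar\tau+\Lambda/2 .$$
Hence $\Lambda\le7\bar\tau$, and the triangle inequality gives $\tau_{xy}\le14\bar\tau$ on $\bar B$.

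Finally, (10) applied to $G_1$ and $G_2$ gives $14\bar\tau\ge RW_2$. ∎

### S2.E Proof of Theorem 3

Let $Q=\sum_hk_h\tau_h$, summed over the hubs. Apply (6) to indicator functions and use Lemma S1. This gives
$$Q\ge2\sum_{\text{links }hh'}\tau_{hh'}\ge2\gamma K\bar\tau.\tag{18}$$
Every hub has $p_h\ge s/(s+4)$, so $\mathsf D\ge sQ/(s+4)$. We now bound the contributions of the other nodes to $\mathsf N$.

*Leaves.* Fix a hub $h$ of degree $k$. Let $\alpha$ be the meeting time of $h$ and one of its leaves, and let $\Sigma$ be the sum of $\tau_{hy}$ over its $k-s$ other neighbors $y$. Two leaves of $h$ have meeting time $1+\alpha$. Equation (1) and the triangle inequality give
$$2k\alpha\le2k+(s-1)(1+\alpha)+(k-s)\alpha+\Sigma .$$
Hence $s\alpha\le(k+1)\alpha\le3k+\Sigma$. Since $k\tau_h=k+s\alpha+\Sigma$, the leaves of $h$ contribute
$$s(1+\alpha)\le\tfrac12k\tau_h+2k .$$
All leaves together contribute at most $Q/2+2(s+4)K\le Q/2+\bar\tau$.

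*Other brokers.* The light nodes outside the core have total degree at most $5a^4L$, and each has $\tau_x\le15\bar\tau$. A trap $F$ of size $\ell$ has $U_F=\ell^2$. By (9), it contributes at most
$$\frac{\ell^4+14\ell\bar\tau}{\ell-1}\le30\bar\tau .$$
There are at most $a^4L$ traps. Using (18) and $K=a^5L$, we obtain
$$\sum_{x\in B}k_x\tau_x\le\frac32Q+Ca^4L\bar\tau\le\Big(\frac32+\frac Ca\Big)Q.\tag{19}$$

*Choice of parameters.* Fix $\eta\in(0,1/4)$. Choose $s$ with $s/(s+4)\ge1-\eta$. Then choose $a$ large enough for all the preceding estimates, with $C/a\le\eta$ in (19). For large $M$, take the largest $L=32^I$ with $(s+2)a^5L\le M$.

The connector has at most $M$ nodes, and each of $K$, $L$ and $R$ lies between $c_\eta M$ and $M$. Write $Z_*=M^2(M^2+W_2)$. Lemma S5 and (18) give
$$Q\ge c_\eta M\bar\tau,\qquad Q\ge c_\eta Z_*.\tag{20}$$

*The societies.* By (9), Lemma S5 and (20),
$$\frac1Q\sum_{x\in G_j}k_x\tau_x\le\frac{C_\eta}{\delta_j}\left(\frac{(W_j+M)^2}{Z_*}+\frac{W_j+M}{M^2}\right)\le\frac{C_\eta}{\delta_j}\cdot\frac{W_j^2+W_jM^2}{Z_*}+\frac{C_\eta}M .$$
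The second step uses $W_2\le W_j$. We have $C_\eta W_jM^2\le\eta M^4+C_\eta^2W_j^2/\eta$ and $M^4\le Z_*$. For large $M$ the right side is therefore at most $2\eta+C_\eta W_j^2/(\delta_jZ_*)$.

Finally, $W\le2W_1+M^2+4$. By (20), $2W\le\eta Q$ once $M$ and $Z_*/W_1$ are large enough in terms of $\eta$. Then $\mathsf D-2W\ge(1-2\eta)Q>0$, and (2) gives
$$b^*\le\frac1{1-2\eta}\left[\frac32+5\eta+\frac{C_\eta}{Z_*}\left(\frac{W_1^2}{\delta_1}+\frac{W_2^2}{\delta_2}\right)\right].$$
Taking $\eta$ small in terms of $\varepsilon$ proves Theorem 3. ∎

For two cliques, $Z/2\le Z_*\le Z$, $W_1\le n^2$ and $W_j^2/\delta_j\le n^3$. This proves Theorem 1(c).

## S3 Arbitrary conjoinings of cliques

### S3.A Graphs containing a large clique

For any connected graph, put $\Theta=1+\max_{x,y}\tau_{xy}$, so that $\tau_x\le\Theta$ for every $x$.

**Lemma S6.** *Suppose a connected graph with at most $\rho n$ nodes contains a clique $A$ of size $n\ge2$. Then $\Theta\le C_\rho(n+H)$, where $H=\max_x\mathbb E_xT_A$.*

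*Proof.* Put $\alpha=1/(2\rho^2)$ and $\mu(x)=k_x/\operatorname{vol}(A)$ for $x\in A$. From any other node of $A$, a walker jumps to $x\in A$ at rate at least $1/(\rho n)\ge\alpha\mu(x)$. We may therefore construct the walk so that, while in $A$, its position is resampled from $\mu$ at rate $\alpha$. A resampling is allowed to leave the position unchanged.

In $A$, the next event occurs after mean time at most 1, and it is a resampling with probability at least $\alpha/(1+\alpha)$. From any start, the first resampling thus has mean time at most $t_0/2$, where $t_0=2(1+1/\alpha)(H+1)$.

The spectral theorem gives $\mathbb P_\mu(X_t\in A)\ge\operatorname{vol}(A)/W\ge\alpha$ for all $t$. Hence $\mathbb P_x(X_t\in A)\ge\alpha/2$ for all $x$ and all $t\ge t_0$.

For $t\ge2t_0$, the expected time in $[0,t]$ during which both walkers are in $A$ is therefore at least $\alpha^2t/8$. Two walkers at distinct nodes of $A$ meet at rate at least $2/(\rho n)$, so the part of this time before $\theta$ has mean at most $\rho n/2$. The part after $\theta$ has mean at most $t\,\mathbb P(\theta\le t)$.

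With $t=2t_0+8\rho n/\alpha^2$ we get $\mathbb P(\theta\le t)\ge\alpha^2/16$, from any starting pair. Iterating proves the lemma. ∎

### S3.B Two cliques

Consider a conjoining of cliques $A$ and $A'$, of sizes $n\ge m\ge2$, with at most $M$ brokers, where $1\le M\le n$. Put $Z'=Z+n(m+M)$.

**Lemma S7.** *Every such conjoining satisfies $\mathsf D\le W^2/(n-1)^2+CZ'$.*

*Proof.* Let $\kappa$ be the effective conductance between $A$ and $A'$. A shortest path between them has at most $M+1$ links, so $1/\kappa\le2M$.

*Hitting times.* Let $\phi\ge0$ vanish on $A$, with $\mathcal E(\phi)=1$. Its minimum on $A'$ is at most $\kappa^{-1/2}$. Its oscillation on $A'$ is at most $(2/m)^{1/2}$, since the resistance between two nodes of an $m$-clique is $2/m$. The function $(\phi-\max_{A'}\phi)^+$ vanishes on $A\cup A'$ and has energy at most 1. Consequently,
$$\mathcal R(z,A)\le3\big(1/\kappa+2/m+\mathcal R(z,A\cup A')\big).$$

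A node with $j\ge1$ links to a set has resistance at most $1/j$ to that set. The links from $z$ to $A$ therefore contribute at most 1 to $k_z\mathcal R(z,A)$. Likewise, every broker has $k_z\mathcal R(z,A\cup A')\le1+M^2$, because it is within distance $M$ of $A\cup A'$. By (5),
$$H\le(m+M)+3(m+M)^2\Big(\frac1\kappa+\frac2m\Big)+3M(1+M^2)\le C\Big(m+M^3+\frac{m^2}\kappa\Big).$$
Lemma S6 with $\rho=3$ gives $\Theta\le C(n+M^3+m^2/\kappa)$. Using $1/\kappa\le2M$ and $mM^3\le Z$, we obtain
$$M\Theta\le CZ',\qquad\min\{m,\kappa\}\,\Theta\le CZ'.\tag{21}$$

*The smaller clique.* We claim that
$$\sum_{x\in A'}\tau_x\le CZ'.\tag{22}$$
The sum is at most $m\Theta$, so (21) proves the claim when $m\le\max\{M,\kappa\}$.

Otherwise, let $\phi$ equal 0 on $A$, equal 1 on $A'$, and be harmonic at the brokers. Then $k_x\Delta\phi(x)$ can be positive only on $A$, where its sum is $\kappa$. The links into $A$ contribute exactly $\kappa$ to $\langle\phi\rangle$, so $\langle\phi\rangle\le(m+M)^2+\kappa\le5m^2$. Equation (7) with $\psi=\phi$ gives
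$$(m-1)^2\sum_{x\in A'}\tau_x\le25m^4+5m^2\kappa\Theta .$$
Now (22) follows from (21).

*The denominator.* The quantity $\mathsf D$ is the sum of $\tau_x/k_y$ over ordered adjacent pairs $(x,y)$. The sum of $1/k_y$ over either clique is at most 2. We divide the pairs into five classes.

- Pairs with $y$ a broker contribute at most $M\Theta$.
- Pairs with $x$ a broker and $y\in A\cup A'$ contribute at most $4M\Theta$.
- Pairs with $x\in A'$ and $y\in A\cup A'$ contribute at most $4\sum_{x\in A'}\tau_x$.
- Pairs with $x\in A$ and $y\in A'$ contribute at most $\min\{m,\kappa\}\Theta$, since at most $\kappa$ links join the cliques directly.
- Pairs with $x,y\in A$ contribute at most $\sum_{x\in A}\tau_x\le W^2/(n-1)^2$, by (8).

Adding these bounds and applying (21) and (22) proves the lemma. ∎

*Proof of Theorem 1(a).* Suppose $Z\le c_0n^2$, with $c_0$ a small absolute constant. Then $m,M\le\sqrt{c_0}\,n$, so $Z'\le3\sqrt{c_0}\,n^2$ and $n\ge2/\sqrt{c_0}$. For small enough $c_0$,
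$$n(n-1)\le W\le(n+m+M)^2\le\tfrac32(n-1)^2,$$
and Lemma S7 gives $\mathsf D\le\frac32W+3C\sqrt{c_0}\,n^2<2W$. The graph does not promote cooperation. ∎

*Proof of Theorem 1(b).* If $M>n$, then $n^3/Z\le1$ and (3) suffices. Otherwise the graph has at most $3n$ nodes, and part (a) shows that $Z>c_0n^2$. Lemma S7 then gives $\mathsf D\le C(n^2+Z)\le CZ$. By (8),
$$\mathsf N\ge\frac{W^2}{3n}\ge\frac{n^3}{12}.$$
Hence (3) gives $b^*\ge\max\{1,cn^3/Z\}$, which implies the stated bound. ∎

### S3.C Several equal cliques

*Proof of Corollary 2.* For the lower bound we may assume $M\le n$, by (3). The graph then has at most $(r+1)n$ nodes and diameter at most $M+2r$. Equation (5) and Lemma S6 give $\Theta\le C_rn^2M$, and (8) gives $\mathsf N\ge c_rn^3$.

Split the pairs $(x,y)$ in $\mathsf D$ according to whether $y$ is a broker. This gives $\mathsf D\le\mathsf N/(n-1)+M\Theta$. By (3),
$$\frac1{b^*}\le\frac1{n-1}+\frac{M\Theta}{\mathsf N}\le C_r\frac{M^2}n .$$
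Together with $b^*\ge1$, this proves the lower bound.

For the upper bound, use $r-2$ links to assemble the cliques into two connected graphs. Their degree sums have order $n^2$ and their minimum degrees are at least $n-1$. Theorem 3 gives the result once $M$ exceeds a constant depending on $r$.

For the remaining $M\ge2$ we use two exact results of Ref. [3]. A chain of two brokers gives $b^*\sim4n$ when $r=2$. One broker linked to a node of each clique gives $b^*\sim nr/(r-2)$ when $r\ge3$. ∎
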